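\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}[1]{\operatorname{Tr}\left[#1\right]}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\qrel}[2]{\mathsf{D}\left(#1\middle\|#2\right)}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{An Elementary Proof of the Zero-rate Quantum Stein's Exponent for Product Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties share i.i.d.\ copies of a finite-dimensional bipartite quantum state and send one message each to a tester, at least one of them at zero rate. Sreekumar, Hirche, Cheng, and Berta proved that, if the alternative is a product state, the Stein's exponent is the sum of the two local relative entropies, for every null state and every type I error constraint in $(0,1)$. Their converse rests on quantum reverse hypercontractivity and pinching. We give a short, self-contained proof of the whole theorem from Chebyshev's inequality and the Schmidt decomposition. One product of typical projections yields both directions, and not even the quantum Stein's lemma is assumed. When the exponent is finite and the type I constraint is fixed, the proof also reduces the remainder in their $n$-copy converse from order $\sqrt{n\log|W_n|}$ to $2\log|W_n|+O(\sqrt n)$, where $|W_n|$ is the dimension of the zero-rate message. The coefficient $2$ cannot be lowered in general.
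\end{abstract}

\begin{IEEEkeywords}
Distributed quantum hypothesis testing, zero-rate communication, strong converse, typical projections
\end{IEEEkeywords}

\section{Introduction}

A tester who holds $n$ copies of a quantum system can distinguish a state $\rho$ from a state $\tilde\rho$ with type II error exponent $\qrel{\rho}{\tilde\rho}$, and can do no better under any fixed type I error constraint in $(0,1)$. This is the quantum Stein's lemma \cite{HP91,ON00}. If the system is divided between distant laboratories and the tester receives only short messages from them, one has to ask how much of this exponent survives.

We consider the model of Sreekumar, Hirche, Cheng, and Berta \cite{SHCB}. Alice and Bob hold the two halves of $n$ copies of a finite-dimensional state, which is either $\rho_{AB}$ or $\tilde\rho_{AB}$. Each sends a quantum message to the tester, Charlie. Alice's message $W_n$ has $o(n)$ qubits, and Bob's may be of any size. The main theorem of \cite{SHCB} determines the Stein's exponent when the alternative is a product state:
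\begin{align}
\theta(\epsilon,\rho_{AB},\tilde\rho_A\otimes\tilde\rho_B)=\qrel{\rho_A}{\tilde\rho_A}+\qrel{\rho_B}{\tilde\rho_B},\qquad \epsilon\in(0,1). \label{eq:intro}
\end{align}
The harder direction is the converse. In \cite{SHCB}, pinching and a pigeonhole argument extract from Charlie's test a product test that accepts the null state with probability at least $(1-\epsilon)/|W_n|^2$. This lower bound may decay almost exponentially, so the errors made in a law of large numbers argument would swamp it. The product test is therefore analyzed by reverse hypercontractivity for tensor powers of a depolarizing semigroup \cite{BDR20}, together with a reverse H\"older inequality and a limiting argument for singular marginals.

We prove \eqref{eq:intro} without these tools, by using typicality \emph{before} the message size enters. Local typical projections change the null state only slightly, and afterwards each of its marginals is dominated by a multiple of the corresponding marginal of the alternative. Charlie still accepts the modified state with probability bounded away from zero. We then remove the correlation between the two messages with the inequality
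\begin{align}
\big(\tr{T\omega_{WV}}\big)^2\le |W|^2\,\tr{T(\omega_W\otimes\omega_V)},\qquad \omega_{WV}\ge0,\quad 0\le T\le I, \label{eq:intro-key}
\end{align}
which follows in a few lines from the Schmidt decomposition. In this order, the typicality error is never multiplied by $|W_n|$, and Chebyshev's inequality is enough to control it. The same projections, multiplied the other way round, give achievability.

\subsection{Related Work}

Classical hypothesis testing under a rate constraint goes back to Ahlswede and Csisz\'ar \cite{AC86}, and the zero-rate problem to Han \cite{Han87} and Shalaby and Papamarcou \cite{SP92}. Cheng, Datta, and Rouz\'e \cite{CDR21} used reverse hypercontractivity to study testing against independence for classical-quantum states at positive rate. The closest work to ours is \cite{SHCB}, whose corrected arXiv version contains the only earlier complete proof of \eqref{eq:intro} that we know of. As that version explains, the published versions relied on a quantum blowing-up lemma whose proof had an error. Other quantum blowing-up lemmas have recently been developed for channel coding \cite{BT26}. No result of this type is needed here.

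Our ingredients have precedents. The two typical projections are those with which Bjelakovi\'c and Siegmund-Schultze \cite{BSS} proved both directions of the quantum Stein's lemma, and Lemma~\ref{lem:filter} below is an operator form of their estimates. The achievability scheme, including the case of an infinite exponent, is the one in \cite{SHCB}. Perturbing a bipartite state so that both marginals obey operator upper bounds is known as simultaneous smoothing \cite{DF13,ABJT19,RLD25}, of which we use an explicit i.i.d.\ instance. Finally, for a state $\omega_{WV}$, inequality \eqref{eq:intro-key} reflects the fact that its sandwiched R\'enyi divergence of order two from $\omega_W\otimes\omega_V$ is at most $2\log|W|$. That fact follows by data processing from a known formula for pure states, see \cite[Appendix C.5]{SASC21} and \cite[Remark 9]{Burri24}. What we add is the observation that local smoothing followed by \eqref{eq:intro-key} gives the distributed strong converse. Both steps are proved directly, and none of the results just cited is assumed.

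Section~\ref{sec:problem} describes the model, and Section~\ref{sec:main} states the theorem with its finite-$n$ bounds. Section~\ref{sec:proofs} contains the proof, and Section~\ref{sec:conclusion} discusses its scope.

\subsection{Notation}

All systems are finite-dimensional, $|W|$ is the dimension of $W$, and logarithms are natural, with $-\log0=\infty$. Marginals are indicated by subscripts, and identity operators on the remaining tensor factors are often omitted. We write $X\le Y$ if $Y-X$ is positive semi-definite, and $\rho\ll\tilde\rho$ if $\ker\tilde\rho\subseteq\ker\rho$. The relative entropy $\qrel{\rho}{\tilde\rho}$ equals $\tr{\rho(\log\rho-\log\tilde\rho)}$ if $\rho\ll\tilde\rho$, and is infinite otherwise. The norm of a vector is $\norm{\cdot}$ and the operator norm is $\norm{\cdot}_\infty$. A \emph{contraction} is an operator $K$ with $\norm{K}_\infty\le1$. A \emph{purification} of $\omega\ge0$ is a vector $\phi$ on a larger system such that $|\phi\rangle\langle\phi|$ has marginal $\omega$.

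\section{Problem Formulation}\label{sec:problem}

Alice holds $A^n$ and Bob holds $B^n$. Their joint state is $\rho_{AB}^{\otimes n}$ under the null hypothesis and $\tilde\rho_{AB}^{\otimes n}$ under the alternative. For each $n$, fix message systems $W_n$ and $V_n$, both of dimension at least two. A \emph{scheme} consists of quantum channels $\cF_n$ from $A^n$ to $W_n$ and $\cG_n$ from $B^n$ to $V_n$, and an operator $0\le T_n\le I$ on $W_nV_n$. Charlie measures $\{T_n,I-T_n\}$ and accepts the null hypothesis on the first outcome. The errors of type I and type II have probabilities
\begin{align}
\alpha_n=1-\tr{T_n\,(\cF_n\otimes\cG_n)(\rho_{AB}^{\otimes n})},\qquad
\beta_n=\tr{T_n\,(\cF_n\otimes\cG_n)(\tilde\rho_{AB}^{\otimes n})}. \notag
\end{align}
Let $\bar\beta_n(\epsilon)$ be the infimum of $\beta_n$ over all schemes with $\alpha_n\le\epsilon$. Alice communicates at zero rate if
\begin{align}
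\log|W_n|=o(n). \label{eq:zero}
\end{align}
No growth condition is placed on $|V_n|$. Under \eqref{eq:zero}, the Stein's exponent is
\begin{align}
\theta(\epsilon,\rho_{AB},\tilde\rho_{AB}):=\lim_{n\to\infty}-\frac1n\log\bar\beta_n(\epsilon), \label{eq:theta}
\end{align}
whenever the limit exists in $[0,\infty]$. Theorem~\ref{thm:main} gives the same value for all admissible sequences of message dimensions, so optimizing over these sequences as well changes nothing.

\subsection{Existing Results}

For probability distributions $p_{XY}$ and $\tilde p_{XY}>0$, the zero-rate exponent is the minimum of $\qrel{\hat p_{XY}}{\tilde p_{XY}}$ over all couplings $\hat p_{XY}$ of $p_X$ and $p_Y$ \cite{Han87,SP92}. If $\tilde p_{XY}$ is a product, the independent coupling is optimal, which gives the classical case of \eqref{eq:intro}. In the quantum case, write
\begin{align}
D_A:=\qrel{\rho_A}{\tilde\rho_A},\qquad D_B:=\qrel{\rho_B}{\tilde\rho_B},\qquad \theta^\star:=D_A+D_B. \notag
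\end{align}
For a product alternative with $\theta^\star<\infty$, the converse in \cite[Lemma 11]{SHCB} reads
\begin{align}
-\log\bar\beta_n(\epsilon)\le n\theta^\star+2\sqrt{n\zeta\xi_n}+\xi_n,\qquad \xi_n:=2\log\frac{|W_n|^2}{1-\epsilon}, \label{eq:old}
\end{align}
where $\zeta>0$ depends only on the marginals. We quote it for comparison only.

\section{Main Results}\label{sec:main}

The first assertion below is \cite[Theorem 1]{SHCB}. The bounds that follow it come out of our proof at no extra cost.

\begin{theorem}[Stein's exponent for a product alternative]\label{thm:main}
Let $\rho_{AB}$ be any state, let $\tilde\rho_{AB}=\tilde\rho_A\otimes\tilde\rho_B$, and let $\epsilon\in(0,1)$. Under \eqref{eq:zero}, the limit \eqref{eq:theta} exists and
\begin{align}
\theta(\epsilon,\rho_{AB},\tilde\rho_{AB})=\theta^\star. \label{eq:main}
\end{align}
More precisely, the following hold for arbitrary message dimensions $|W_n|,|V_n|\ge2$. If $\theta^\star=\infty$, then $\bar\beta_n(\epsilon)=0$ for all large $n$. If $\theta^\star<\infty$, there is a constant $c>0$, depending only on $\rho_A,\rho_B,\tilde\rho_A,\tilde\rho_B$, such that for every $n\ge1$,
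\begin{align}
n\theta^\star-\frac{8c\sqrt n}{\epsilon}\;\le\;-\log\bar\beta_n(\epsilon)\;\le\; n\theta^\star+\frac{16c\sqrt n}{1-\epsilon}+2\log\frac{2|W_n|}{1-\epsilon}. \label{eq:finite}
\end{align}
\end{theorem}

For fixed $\epsilon$, the remainder in this upper bound is of smaller order than the one in \eqref{eq:old} whenever $|W_n|\to\infty$ at zero rate. The next example shows that the coefficient of $\log|W_n|$ is the best possible.

\begin{example}[Optimality of the coefficient $2$]
Let $\rho_{AB}=\Phi$ be a maximally entangled state of two qubits and let $\tilde\rho_A=\tilde\rho_B=I/2$, so that $\theta^\star=0$. Suppose that Alice and Bob forward their first $k\le n$ qubits and Charlie uses $T_n=\Phi^{\otimes k}$. Then $\alpha_n=0$ and $\beta_n=4^{-k}$, that is, $-\log\beta_n=2\log|W_n|$. For $k=\lceil n^{2/3}\rceil$, the rate is zero and this term dominates $\sqrt n$.
\end{example}

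\section{Proofs}\label{sec:proofs}

The theorem is derived in Section~\ref{sec:proof-main} from two lemmas, which are proved in Section~\ref{sec:proof-lemmas}. We use two forms of the triangle inequality. For contractions $K,L$ and any vector $\psi$, writing $\psi-KL\psi=(\psi-K\psi)+K(\psi-L\psi)$ gives
\begin{align}
\norm{\psi-KL\psi}\le\norm{\psi-K\psi}+\norm{\psi-L\psi}. \label{eq:tri1}
\end{align}
For $0\le M\le I$ and vectors $\psi,\phi$ of norm at most one,
\begin{align}
\langle\psi,M\psi\rangle-\langle\phi,M\phi\rangle=\langle\psi-\phi,M\psi\rangle+\langle\phi,M(\psi-\phi)\rangle\le2\norm{\psi-\phi}. \label{eq:tri2}
\end{align}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

Suppose first that $\theta^\star=\infty$, say $\rho_A\not\ll\tilde\rho_A$. The projection $\Pi$ onto the support of $\tilde\rho_A$ then satisfies $\tr{\Pi\rho_A}<1$. Alice measures $\{\Pi^{\otimes n},I-\Pi^{\otimes n}\}$ and reports the result, and Charlie accepts on the second outcome. This gives $\beta_n=0$ and $\alpha_n=(\tr{\Pi\rho_A})^n\to0$, as required. If $\rho_B\not\ll\tilde\rho_B$, Bob measures instead.

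From now on $\theta^\star<\infty$. It suffices to prove \eqref{eq:finite}, since \eqref{eq:main} then follows on dividing by $n$ and using \eqref{eq:zero}.

\begin{lemma}[Typical filter]\label{lem:filter}
Let $\rho\ll\tilde\rho$ be states and $D:=\qrel{\rho}{\tilde\rho}$. There is a constant $c(\rho,\tilde\rho)>0$ such that, for every $n\ge1$ and $\delta>0$, some contraction $K$ satisfies
\begin{subequations}
\begin{align}
K\rho^{\otimes n}K^\dagger&\le e^{n(D+2\delta)}\,\tilde\rho^{\otimes n}, \label{eq:fa}\\
K^\dagger\tilde\rho^{\otimes n}K&\le e^{-n(D-2\delta)}\,\rho^{\otimes n}, \label{eq:fb}\\
\max\big\{\|\psi-K\psi\|,\|\psi-K^\dagger\psi\|\big\}&\le\frac{c(\rho,\tilde\rho)}{\delta\sqrt n}\quad\text{for every purification $\psi$ of $\rho^{\otimes n}$.} \label{eq:fc}
\end{align}
\end{subequations}
\end{lemma}

Fix $n$ and $\delta>0$. Let $K_A$ and $K_B$ be the contractions for $(\rho_A,\tilde\rho_A)$ and $(\rho_B,\tilde\rho_B)$, and set
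\begin{align}
K:=K_A\otimes K_B,\qquad c:=c(\rho_A,\tilde\rho_A)+c(\rho_B,\tilde\rho_B),\qquad \eta:=\frac{c}{\delta\sqrt n}. \notag
\end{align}
Let $\psi$ be a purification of $\rho_{AB}^{\otimes n}$. It also purifies $\rho_A^{\otimes n}$ and $\rho_B^{\otimes n}$, so \eqref{eq:fc} and \eqref{eq:tri1} give
\begin{align}
\|\psi-K\psi\|\le\eta\qquad\text{and}\qquad\|\psi-K^\dagger\psi\|\le\eta. \label{eq:close}
\end{align}

\noindent\textbf{Achievability:} Alice measures $\{K_AK_A^\dagger,I-K_AK_A^\dagger\}$, Bob measures $\{K_BK_B^\dagger,I-K_BK_B^\dagger\}$, and each sends the resulting bit. Charlie accepts if both obtained the first outcome. By \eqref{eq:close} and \eqref{eq:tri2} with $M=I$, we have $\alpha_n=1-\|K^\dagger\psi\|^2\le2\eta$. Taking traces in \eqref{eq:fb},
\begin{align}
\beta_n=\tr{K_A^\dagger\tilde\rho_A^{\otimes n}K_A}\,\tr{K_B^\dagger\tilde\rho_B^{\otimes n}K_B}\le e^{-n(\theta^\star-4\delta)}. \notag
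\end{align}
The choice $\delta=2c/(\epsilon\sqrt n)$ makes $2\eta=\epsilon$ and proves the lower bound in \eqref{eq:finite}.

\medskip

\noindent\textbf{Converse:} The size of Alice's message enters only through the following lemma.

\begin{lemma}[Passing to the product of the marginals]\label{lem:product}
For all operators $\omega_{WV}\ge0$ and $0\le T\le I$ on a bipartite system $WV$,
\begin{align}
\tr{T\omega_{WV}}\le|W|\sqrt{\tr{T(\omega_W\otimes\omega_V)}}. \notag
\end{align}
\end{lemma}

Take any scheme $(\cF_n,\cG_n,T_n)$, and feed the filtered null state to its encoders:
\begin{align}
\omega_{W_nV_n}:=(\cF_n\otimes\cG_n)\big(K\rho_{AB}^{\otimes n}K^\dagger\big). \notag
\end{align}
The adjoint of a channel is positive and unital, so $M:=(\cF_n\otimes\cG_n)^\dagger(T_n)$ satisfies $0\le M\le I$. By \eqref{eq:tri2} and \eqref{eq:close},
\begin{align}
1-\alpha_n=\langle\psi,M\psi\rangle\le2\eta+\langle K\psi,MK\psi\rangle=2\eta+\tr{T_n\,\omega_{W_nV_n}}. \label{eq:accept}
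\end{align}

Next we bound the marginals of $\omega_{W_nV_n}$. For every $L\ge0$ on $A^n$, we have $K_A^\dagger LK_A\otimes K_B^\dagger K_B\le K_A^\dagger LK_A\otimes I$. Taking expectations in $\rho_{AB}^{\otimes n}$ shows that $\operatorname{Tr}_{B^n}[K\rho_{AB}^{\otimes n}K^\dagger]\le K_A\rho_A^{\otimes n}K_A^\dagger$. Since $\cG_n$ preserves the trace and $\cF_n$ is positive, \eqref{eq:fa} yields
\begin{align}
\omega_{W_n}\le\cF_n\big(K_A\rho_A^{\otimes n}K_A^\dagger\big)\le e^{n(D_A+2\delta)}\,\cF_n(\tilde\rho_A^{\otimes n}). \notag
\end{align}
In the same way, $\omega_{V_n}\le e^{n(D_B+2\delta)}\,\cG_n(\tilde\rho_B^{\otimes n})$. Inequalities between positive semi-definite operators may be tensored, and the alternative is a product. Hence
\begin{align}
\omega_{W_n}\otimes\omega_{V_n}\le e^{n(\theta^\star+4\delta)}\,(\cF_n\otimes\cG_n)(\tilde\rho_{AB}^{\otimes n}). \label{eq:dominate}
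\end{align}

Combining \eqref{eq:accept}, Lemma~\ref{lem:product}, and \eqref{eq:dominate}, we obtain
\begin{align}
1-\alpha_n\le2\eta+|W_n|\sqrt{e^{n(\theta^\star+4\delta)}\,\beta_n}. \label{eq:tradeoff}
\end{align}
Now suppose that $\alpha_n\le\epsilon$, and choose $\delta=4c/((1-\epsilon)\sqrt n)$, so that $2\eta=(1-\epsilon)/2$. Then
\begin{align}
\beta_n\ge\left(\frac{1-\epsilon}{2|W_n|}\right)^2e^{-n(\theta^\star+4\delta)}, \notag
\end{align}
which is the upper bound in \eqref{eq:finite}. \qed

\subsection{Proof of Lemmas}\label{sec:proof-lemmas}

\subsubsection{Proof of Lemma \ref{lem:filter}}
Let $\tau$ be either $\rho$ or $\tilde\rho$, with spectral decomposition $\tau=\sum_x\lambda_x|x\rangle\langle x|$. Draw $x$ with probability $\langle x|\rho|x\rangle$ and set $Z_\tau:=-\log\lambda_x$. Since $\rho\ll\tau$, indices with $\lambda_x=0$ have probability zero. Thus $Z_\tau$ is a bounded random variable with mean $h_\tau:=-\tr{\rho\log\tau}$, and $h_{\tilde\rho}-h_\rho=D$.

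Let $P_\tau$ be the spectral projection of $\tau^{\otimes n}$ for the interval $[e^{-n(h_\tau+\delta)},e^{-n(h_\tau-\delta)}]$, and put $K:=P_{\tilde\rho}P_\rho$. By definition,
\begin{align}
P_\tau\,\tau^{\otimes n}P_\tau\le e^{-n(h_\tau-\delta)}I\qquad\text{and}\qquad P_\tau\le e^{n(h_\tau+\delta)}\,\tau^{\otimes n}. \notag
\end{align}
Therefore, for $\tau,\sigma\in\{\rho,\tilde\rho\}$,
\begin{align}
P_\sigma P_\tau\,\tau^{\otimes n}P_\tau P_\sigma\le e^{-n(h_\tau-\delta)}P_\sigma\le e^{n(h_\sigma-h_\tau+2\delta)}\,\sigma^{\otimes n}. \notag
\end{align}
This is \eqref{eq:fa} for $(\tau,\sigma)=(\rho,\tilde\rho)$, and \eqref{eq:fb} for $(\tau,\sigma)=(\tilde\rho,\rho)$.

Finally, let $Z_1,\dots,Z_n$ be independent copies of $Z_\tau$. Computing the trace in the product eigenbasis of $\tau^{\otimes n}$ and applying Chebyshev's inequality,
\begin{align}
\norm{\psi-P_\tau\psi}^2=\tr{\rho^{\otimes n}(I-P_\tau)}=\Pr\left[\Big|\frac1n\sum_{i=1}^nZ_i-h_\tau\Big|>\delta\right]\le\frac{\operatorname{Var}Z_\tau}{n\delta^2}. \label{eq:cheb}
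\end{align}
By \eqref{eq:tri1}, this gives \eqref{eq:fc} for any positive constant $c(\rho,\tilde\rho)\ge\sqrt{\operatorname{Var}Z_\rho}+\sqrt{\operatorname{Var}Z_{\tilde\rho}}$. \qed

\subsubsection{Proof of Lemma \ref{lem:product}}
Purify $\omega_{WV}$ with a system $E$, and replace $V$ by $VE$ and $T$ by $T\otimes I_E$. Neither side of the inequality changes, so we may assume that $\omega_{WV}=|\phi\rangle\langle\phi|$. Take a Schmidt decomposition $\phi=\sum_{i=1}^r\sqrt{p_i}\,e_i\otimes f_i$, where $r\le|W|$, and set
\begin{align}
S:=(\omega_W\otimes\omega_V)^{1/4},\qquad\gamma:=\sum_{i=1}^re_i\otimes f_i. \notag
\end{align}
Since $\omega_We_i=p_ie_i$ and $\omega_Vf_i=p_if_i$, we have $\phi=S\gamma$. As $\norm{\gamma}^2=r$, it follows that
\begin{align}
\tr{T\omega_{WV}}=\langle\gamma,STS\gamma\rangle\le|W|\,\norm{STS}_\infty. \notag
\end{align}
It remains to note that
\begin{align}
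\norm{STS}_\infty^2\le\tr{(STS)^2}=\tr{T\,S^2TS^2}\le\tr{S^2TS^2}=\tr{T(\omega_W\otimes\omega_V)}, \notag
\end{align}
where the second inequality holds because $T\le I$ and $S^2TS^2\ge0$. \qed

\begin{remark}[Exponential strong converse]
Let the alternative be a product with $\theta^\star<\infty$, and choose $\ell>0$ so that each of the four variables $Z_\tau$ (two for each party) takes values in an interval of length $\ell$. Hoeffding's inequality \cite{Hoeffding63} bounds the probability in \eqref{eq:cheb} by $2e^{-2n\delta^2/\ell^2}$. Hence \eqref{eq:close} and \eqref{eq:tradeoff} also hold with $\eta=4\sqrt2\,e^{-n\delta^2/\ell^2}$. If \eqref{eq:zero} holds and $\beta_n\le e^{-ns}$ for some $s>\theta^\star$, then any fixed $\delta\in(0,(s-\theta^\star)/4)$ shows that $1-\alpha_n$ vanishes exponentially. So this consequence of \eqref{eq:old} is recovered too.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

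For a product alternative, the zero-rate Stein's exponent follows from the typical projections of the centralized problem and a single inequality that compares a bipartite operator with the product of its marginals. The product assumption enters the converse only in \eqref{eq:dominate}, but it is essential there, because bounds on the two marginals give no comparison with a correlated alternative. In particular, we have not reproved the multi-letter characterizations that \cite{SHCB} obtains for such alternatives.

When $\theta^\star<\infty$ and $\log|W_n|=o(\sqrt n)$, the bounds \eqref{eq:finite} determine $-\log\bar\beta_n(\epsilon)$ up to $O(\sqrt n)$. They do not identify the coefficient of $\sqrt n$, and it would be interesting to know whether a finer choice of filter does.

\end{document}
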